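# Elementary Proofs for Multiple Testing With an Empirical Alternative Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Signorovitch (2006) identified the invariant p-value with the greatest average power for a linear hypothesis in the Gaussian linear model, and estimated it with a sorted histogram. This paper gives short, self-contained proofs of the optimality and consistency theorems. Optimality, under null translations and positive rescalings, follows from one Gaussian change of measure, with no appeal to sufficiency. Almost sure uniform consistency follows from Markov's inequality and the Borel–Cantelli lemma, with no empirical process theory. It is proved for a continuous mixture density that is non-increasing in the F-test p-value, with explicit smoothing rates. The original argument needs both properties of the density. Monotonicity is not automatic, and without it the sorted estimator is inconsistent. The unsorted estimator does not need it.

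**Keywords:** Average power; Density estimation; Empirical Bayes; Invariant tests.

## 1. INTRODUCTION

When one linear hypothesis is tested for thousands of genes, the false nulls often deviate in similar directions. The F-test cannot use this information. Building on Efron *et al.* (2001), Signorovitch (2006) proposed learning these directions from the data. The resulting *empirical alternative hypothesis* procedure rests on a result in two parts: a certain p-value $T^*$ is optimal, and it can be estimated uniformly.

The data $\mathbf y_1,\mathbf y_2,\ldots$ are independent copies of a vector $\mathbf y$ with conditional law

$$\mathbf y\mid\beta,\sigma\ \sim\ \mathcal N(\mathbf X\beta,\sigma^2\mathbf I_n).$$

The law of $(\beta,\sigma)$ is unknown. The known $n\times d$ matrix $\mathbf X$ has rank $d<n$, and is parametrized to have orthonormal columns. The null hypothesis is $\beta\in\mathcal V_0$, a subspace of dimension $d_0<d$. Throughout, $p_0=\Pr(\beta\in\mathcal V_0)<1$, so that false nulls occur.

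Let $\mathcal T$ consist of the measurable maps $T:\mathbb R^n\to[0,1]$ that are

i. unchanged by $\mathbf y\mapsto c\mathbf y+\mathbf X\beta_0$ for $c>0$ and $\beta_0\in\mathcal V_0$, and

ii. uniformly distributed under the null hypothesis.

They are compared by average power,

$$\pi(T;\alpha)=\Pr\{T(\mathbf y)<\alpha\mid\beta\notin\mathcal V_0\}.$$

The original paper writes $c\ne0$ in (i), although its $T^*$ can depend on signs. Remark A treats that reading too.

The original optimality proof rests on a minimal sufficiency lemma and on the absence of flat parts in the alternative density, both stated without proof. The consistency proof places the kernels in a Vapnik–Červonenkis class and appeals to Giné *et al.* (2004). That work uses maximal inequalities for empirical processes, and it concerns centered estimators with compactly supported kernels on Euclidean space. An adaptation to the sphere and a bias argument are therefore still required. I know of no later proof of the two theorems.

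Here one formula for the likelihood ratio replaces the sufficiency lemma and, by convexity, rules out flat parts. Empirical process theory is avoided because moving the direction slightly changes *every* kernel weight by a factor close to one. It is then enough to control the estimate at polynomially many points.

The tools themselves are classical. Reduction to a unit vector is standard in invariant testing (King 1980; Lehmann 1986). The closest version is that of McCormack and Hoff (2022, Section 2), who apply the Neyman–Pearson lemma to its prior-averaged density. A grid combined with an exponential bound is also a standard device in density estimation. For uniform consistency on spheres see Bai *et al.* (1988) and Zhang and Chen (2021), and for directional–linear estimators see García-Portugués *et al.* (2013). The final step from densities to p-values is taken from Signorovitch (2006).

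Section 2 gives an example that fixes the scope of the results. Sections 3 and 4 state the two theorems. Section 5 compares their conditions with the original ones, and the Appendix contains the proofs.

## 2. EXAMPLE

Consider a two-sample comparison in which every false null has the same positive standardized effect. Let $a$ be the two-sided t-test p-value and $\hat\theta$ the sign of the t-statistic. The likelihood ratio (1) below increases with the t-statistic, so $T^*$ is the one-sided p-value:

$$T^*=a/2\quad\text{if }\hat\theta=1,\qquad T^*=1-a/2\quad\text{if }\hat\theta=-1.$$

This statistic changes when $\mathbf y$ is replaced by $-\mathbf y$, which explains the restriction $c>0$.

Moreover, the density of $(a,\hat\theta)$ *increases* with $a$ when $\hat\theta=-1$. Signorovitch (2006, Section 4) asserts that this density is always non-increasing in $a$, and uses the assertion to justify sorting. It must instead be a hypothesis. Remark B shows that the consistency theorem for the sorted estimator is false whenever this hypothesis fails.

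## 3. THE OPTIMAL TEST $T^*$

Put $q=d-d_0$ and $N=n-d_0$. Choose an orthonormal basis of $(\mathbf X\mathcal V_0)^\perp$ whose first $q$ vectors span $\mathbf X\mathcal V_0^\perp$. Let $z\in\mathbb R^N$ hold the coordinates of the projection of $\mathbf y$ in this basis, and regard $\mathbb R^q$ as the first $q$ coordinates. Given the parameters,

$$z/\sigma\sim\mathcal N(\eta,\mathbf I_N),\qquad \eta\in\mathbb R^q,$$

and the null hypothesis says that $\eta=0$.

A null translation takes $\mathbf y$ to $z$, and a positive rescaling takes $z$ to $u=z/\|z\|$. Thus every invariant statistic is a function of $u$. Let $x$ be the projection of $u$ on $\mathbb R^q$. The F-statistic and the direction of the estimated effect are

$$F=\frac{N-q}{q}\,\frac{\|x\|^2}{1-\|x\|^2},\qquad \hat\theta=\frac{x}{\|x\|}.$$

Set $u=0$ when $z=0$, and give $\hat\theta$ a fixed value when $x=0$. If $a$ denotes the F-test p-value, then

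$$x=r(a)\hat\theta$$

for a continuous decreasing bijection $r$ of $[0,1]$.

Let $\omega$ be the uniform probability on the unit sphere $\mathcal S\subset\mathbb R^q$, with $\mathcal S=\{-1,1\}$ when $q=1$. Under the null, $a$ is uniform, and orthogonal maps of $\mathbb R^q$ preserve both $a$ and the law of $z$. Hence $(a,\hat\theta)$ has null law $G_0=\text{Uniform}[0,1]\times\omega$. All densities of $(a,\hat\theta)$ are taken relative to $G_0$.

Let $\Pi$ be the law of $\eta$ given that the null is false. With $\eta\sim\Pi$ and an independent $R\sim\chi_N$, define

$$L(x)=E\exp\{R\,\eta\cdot x-\|\eta\|^2/2\},\qquad g_1(a,\theta)=L\{r(a)\theta\}. \tag{1}$$

Write $E_0$ for expectation under the null.

**Lemma 1** *For every invariant event $A$,*

$$\Pr(A\mid\beta\notin\mathcal V_0)=E_0\{I_A\,g_1(a,\hat\theta)\}. \tag{2}$$

*The function $g_1$ is finite for $a>0$, and $G_0\{g_1=c\}=0$ for every $c$.*

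In particular, $g_1$ is the density of $(a,\hat\theta)$ for false nulls. The statistic of Signorovitch (2006) is therefore

$$T^*(\mathbf y)=G_0\{g_1>g_1(a,\hat\theta)\},$$

the null probability of the set on which $g_1$ exceeds its observed value.

**Theorem 1** *For every law of $(\beta,\sigma)$ with $p_0<1$, the statistic $T^*$ belongs to $\mathcal T$, and*

$$\pi(T^*;\alpha)\ge\pi(T;\alpha)\qquad\text{for all }T\in\mathcal T,\ 0\le\alpha\le1.$$

*Equivalently, $T^*$ is stochastically minimal in $\mathcal T$.*

## 4. ESTIMATING $T^*$

The observed pairs $(a_i,\hat\theta_i)$ have density $g=p_0+(1-p_0)g_1$. As in Efron *et al.* (2001), $g$ and $g_1$ order points in the same way, so

$$T^*(\mathbf y)=G_0\{g>g(a,\hat\theta)\}. \tag{3}$$

Divide $[0,1]$ into consecutive bins $B_1,\ldots,B_b$ of length $1/b$. Using the spherical kernel of Hall *et al.* (1987), form the heights

$$h_k(\theta)=\frac bm\sum_{i=1}^m I(a_i\in B_k)K(\theta,\hat\theta_i),\qquad K(\theta,\psi)=\frac{e^{\kappa\theta\cdot\psi}}{\int e^{\kappa\theta\cdot v}\,d\omega(v)}.$$

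The denominator of $K$ does not depend on $\theta$. For $a\in B_k$, define

$$\tilde g_m(a,\theta)=h_k(\theta),\qquad \hat g_m(a,\theta)=\text{the $k$th largest of }h_1(\theta),\ldots,h_b(\theta).$$

Substituting these for $g$ in (3) gives $\widetilde T^*_m$ and $\widehat T^*_m$. The second is the estimator of Signorovitch (2006), whose normalization differs by a constant factor that cancels in (3).

The following conditions make explicit the unspecified regularity and smoothing conditions of the original theorem (see Remark C).

**(C1)** The density $g$ is finite and continuous on $[0,1]\times\mathcal S$.

**(C2)** The nonrandom sequences $b=b_m$ and $\kappa=\kappa_m$ tend to infinity, and $b\kappa^{(q-1)/2}(\log m)/m\to0$.

**Theorem 2** *Assume $p_0<1$, (C1) and (C2). If $g$ is non-increasing in $a$, then*

$$\sup_{\mathbf y\in\mathbb R^n}|\widehat T_m^*(\mathbf y)-T^*(\mathbf y)|\xrightarrow{a.s.}0.$$

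*The same conclusion holds for $\widetilde T^*_m$ whether or not $g$ is monotone.*

## 5. DISCUSSION

Theorem 1 needs no regularity of the parameter distribution. Theorem 2 concerns the original estimator and the original mode of convergence, and assumes nothing about $g$ that the original argument could do without. The remarks below justify this comparison. They are not used in the Appendix.

**Remark A: Sign Changes**

Allowing all $c\neq0$ in (i) gives a subclass $\mathcal T_\pm\subset\mathcal T$. By Theorem 1, $T^*$ dominates every member of $\mathcal T_\pm$, but Section 2 shows that it need not be a member itself.

A statistic in $\mathcal T_\pm$ has the same power at $\eta$ and $-\eta$, so symmetrizing $\Pi$ does not change its average power. Symmetrizing replaces $L(x)$ by the even function $\{L(x)+L(-x)\}/2$, whose p-value lies in $\mathcal T_\pm$. Theorem 1, applied to the symmetrized law, shows that this p-value is optimal in $\mathcal T_\pm$.

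**Remark B: When Sorting Is Valid**

Let $\mu=\int\eta\, e^{-\|\eta\|^2/2}\,d\Pi(\eta)$. On the open unit ball, $L$ is a finite Laplace transform. It is therefore smooth and convex there, with $\nabla L(0)=E(R)\mu$. If $\mu=0$, as for any symmetric $\Pi$, then $L$ is non-decreasing along each ray from the origin. Thus $g$ is non-increasing in $a$.

If $\mu\ne0$, take $\theta=-\mu/\|\mu\|$. There are $0<s_1<s_2<1$ with $L(s_1\theta)>L(s_2\theta)$, so monotonicity fails. By continuity, $g_1$ lies strictly between these two values on a set of $G_0$-measure $\delta>0$. Hence $T^*$ is larger at $x=s_2\theta$ than at $x=s_1\theta$ by at least $\delta$. Sorting forces $\widehat T^*_m$ to be no larger at $s_2\theta$ than at $s_1\theta$. Its uniform error is therefore at least $\delta/2$, for every sample and all smoothing parameters.

The monotonicity hypothesis thus excludes only cases in which the conclusion for $\widehat T_m^*$ is false.

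**Remark C: Conditions (C1) and (C2)**

The original proof proceeds through $\sup|\hat g_m-g|\to0$, and this already implies (C1). Indeed, $g$ is always continuous for $a>0$. Each $\hat g_m$ is continuous at every point with $a=0$, and a uniform limit inherits that property.

A sufficient condition for (C1) is $\int\|\eta\|^{N-1}d\Pi<\infty$. For $\|x\|\le1$ the integrand in (1) is at most $\exp(R\|\eta\|-\|\eta\|^2/2)$. Its mean over $R$ is proportional to

$$\int_0^\infty s^{N-1}e^{-(s-\|\eta\|)^2/2}\,ds=O(1+\|\eta\|^{N-1}),$$

so dominated convergence applies.

Giné *et al.* (2004, condition H2) require the volume of the smoothing window to vary regularly in $m$ with exponent in $(-1,0)$. Here that volume has order $1/(b\kappa^{(q-1)/2})$, so (C2) includes all such rates.

**Remark D: Dependence**

Independence enters only in (5) below. Suppose the observations keep their common law but form independent blocks of size at most $\ell$. A block sum $V$ of the variables used there satisfies $0\le V\le\ell D$ and $\operatorname{Var}V\le\ell D\,EV$. Thus (5) holds with $\ell D$ in place of $D$, and Theorem 2 is unchanged.

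For a stationary ergodic sequence, Theorem 2 holds with (C2) replaced by a suitable slowly growing choice of $b$ and $\kappa$, depending on the law of the sequence. For fixed $b=\kappa=j$, the heights $h_k$ are uniformly Lipschitz in $\theta$. The ergodic theorem on a countable dense set of directions then gives $\Delta_{m,j}=\sup|\tilde g_m-E\tilde g_m|\to0$ almost surely. Choose $m_1<m_2<\cdots$ with

$$\Pr\Big(\sup_{m\ge m_j}\Delta_{m,j}>1/j\Big)\le2^{-j},$$

and use $b=\kappa=j$ for $m_j\le m<m_{j+1}$. The Borel–Cantelli lemma and (4) give (6), from which the proof continues as written.

## APPENDIX: PROOFS

**Proof of Lemma 1.** An invariant event depends only on $u$, which is also the direction of $z/\sigma$. The density of $\mathcal N(\eta,\mathbf I_N)$ relative to $\mathcal N(0,\mathbf I_N)$, at the point $Ru$, is $\exp(R\,\eta\cdot x-\|\eta\|^2/2)$. Under $\mathcal N(0,\mathbf I_N)$, the radius $R\sim\chi_N$ is independent of $u$. Integrating over $R$ and $\eta$ gives (2).

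Since $R\,\eta\cdot x-\|\eta\|^2/2\le R^2\|x\|^2/2$, we have $L(x)\le(1-\|x\|^2)^{-N/2}<\infty$ for $\|x\|<1$.

The function $s\mapsto L(s\theta)$ is an average of exponentials. It is strictly convex on $[0,1)$ unless $\eta\cdot\theta=0$ almost surely under $\Pi$. Because $\eta\neq0$, the exceptional directions lie in a proper subspace, which has $\omega$-measure zero. For every other $\theta$, the equation $g_1(a,\theta)=c$ has at most two solutions $a>0$. Fubini's theorem gives $G_0\{g_1=c\}=0$. ∎

**Proof of Theorem 1.** By Lemma 1, $g_1(a,\hat\theta)$ has a continuous null distribution. So $T^*$ is uniform under the null and, being invariant, belongs to $\mathcal T$.

The rest is the Neyman–Pearson argument. The case $\alpha=0$ is trivial. For $\alpha>0$, let $c<\infty$ be the infimum of $g_1(a,\hat\theta)$ on $\{T^*<\alpha\}$. Since $T^*$ is a non-increasing function of $g_1$, we have $g_1\ge c$ on this event and $g_1\le c$ off it. For $T\in\mathcal T$, equation (2) and null uniformity give

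$$\pi(T^*;\alpha)-\pi(T;\alpha)=E_0\big[\{I(T^*<\alpha)-I(T<\alpha)\}(g_1-c)\big]\ge0.$$

This is stochastic minimality, because $\Pr(T<\alpha)=p_0\alpha+(1-p_0)\pi(T;\alpha)$. ∎

**Proof of Theorem 2.** Let $M=\max g\ge1$, and take $m$ large enough that $\kappa\ge1$.

*The mean.* On the sphere, $\theta\cdot\psi=1-\|\theta-\psi\|^2/2$. A cap of radius $\kappa^{-1/2}$ has measure at least a constant times $\kappa^{-(q-1)/2}$. Restricting the denominator of $K$ to such a cap about $\theta$ gives

$$K(\theta,\psi)\le C\kappa^{(q-1)/2}e^{-\kappa\|\theta-\psi\|^2/2},$$

where $C$ depends only on $q$. The probability density $K(\theta,\cdot)$ therefore concentrates at $\theta$, uniformly in $\theta$. Now $E\tilde g_m(a,\theta)$ is the average of $g$ against this density and over the bin containing $a$. Uniform continuity of $g$ yields

$$\sup|E\tilde g_m-g|\to0. \tag{4}$$

*One point.* The value $\tilde g_m(a,\theta)$ averages $m$ independent copies of a variable $W$ with $0\le W\le D=Cb\kappa^{(q-1)/2}$ and $EW\le M$. Hence $\operatorname{Var}W\le DM$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $Ee^{t(W-EW)}\le e^{t^2DM}$ for $|t|\le1/D$. For $0<\varepsilon\le1$, Markov's inequality with $t=\pm\varepsilon/(2DM)$ gives the Bernstein-type bound

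$$\Pr\{|\tilde g_m(a,\theta)-E\tilde g_m(a,\theta)|>\varepsilon\}\le2e^{-m\varepsilon^2/(4DM)}. \tag{5}$$

By (C2), this decreases faster than any power of $m$.

*All points.* Choose a set $\Theta_m\subset\mathcal S$ of $O\{(m\kappa)^{q-1}\}$ points that comes within $1/(m\kappa)$ of every direction. Both $\tilde g_m$ and its mean are constant in $a$ on each bin. By (C2) there are only $O(m^{q+1})$ pairs of a bin and a point of $\Theta_m$. A union bound in (5), the Borel–Cantelli lemma and (4) therefore give

$$\delta_m=\sup_{[0,1]\times\Theta_m}|\tilde g_m-g|\xrightarrow{a.s.}0.$$

Moving from $\theta$ to its nearest point $\theta^\circ\in\Theta_m$ changes each kernel weight by a factor between $e^{-1/m}$ and $e^{1/m}$. The same is true of $\tilde g_m$, so

$$|\tilde g_m(a,\theta)-g(a,\theta)|\le(e^{1/m}-1)(M+\delta_m)+\delta_m+|g(a,\theta^\circ)-g(a,\theta)|.$$

It follows that

$$\phi_m=\sup|\tilde g_m-g|\xrightarrow{a.s.}0. \tag{6}$$

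*Sorting.* Suppose $g$ is non-increasing in $a$, and let $a\in B_k$. Then $h_j(\theta)\ge g(a,\theta)-\phi_m$ for all $j\le k$, and $h_j(\theta)\le g(a,\theta)+\phi_m$ for all $j\ge k$. The $k$th largest height lies between these bounds, so $\sup|\hat g_m-g|\le\phi_m$. This is the known contraction property of sorting (Signorovitch 2006, Remark C; Chernozhukov *et al.* 2009).

*The p-values.* A function within $\phi_m$ of $g$ orders two points as $g$ does whenever their $g$-values differ by more than $2\phi_m$. Substituting such a function in (3) therefore changes $T^*(\mathbf y)$, for every $\mathbf y$, by at most

$$\sup_c\,G_0\{|g-c|\le2\phi_m\}.$$

By Lemma 1 and $p_0<1$, the distribution function of $g$ under $G_0$ is continuous, and hence uniformly continuous. The bound thus tends to zero almost surely. It applies to $\tilde g_m$ always, and to $\hat g_m$ when $g$ is non-increasing in $a$. ∎
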